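# From Singletons to Supersequences of Prescribed Weight for Non-Constant Binary Subsequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a binary string $x$ is received from a deletion channel with uniform input, the posterior probability of a candidate input $y$ is proportional to its weight, the number of embeddings of $x$ in $y$. We ask which integers occur as weights. For a constant $x$, only binomial coefficients do. We prove that for every fixed non-constant $x$, all but finitely many positive integers occur, and that they occur almost as early as possible: if $k$ is large and some string of length $n$ has weight at least $k$, then some string of length $n+O(\log n)$ has weight exactly $k$. Thus the strings of length $n$ realize all but a fraction $O(\log n/n)$ of the integers up to the maximum weight. We then prove a local limit theorem, again for fixed non-constant $x$, which counts the supersequences of each weight near the mean. The count is Gaussian up to a periodic factor that never vanishes but need not be constant.

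## I. Introduction

The objects of this paper come from an analysis of information leakage in key exchange [1], [2]. An eavesdropper sees $m$ bits of a uniformly random $n$-bit string $y$, in their original order but without their positions. If she sees $x$, her posterior probability for $y$ is proportional to the *weight* $\omega_x(y)$, the number of occurrences of $x$ as a subsequence of $y$. Every entropy of this posterior is therefore determined by the numbers
$$N_n(k)=|\{y\in\{0,1\}^n:\omega_x(y)=k\}|.$$

Atashpendar et al. [1] computed $N_n(1)$, the number of *singletons*, analysed the weights for one and two deletions, and asked for a more general description of the weight distribution. Their tables already show some arithmetic structure: for $x=101$, every weight in the cluster of strings with three ones is even. Some integers can also be missing altogether. The string $0011$ has weights $1,3,5$ in $0011$, $00011$, $001011$, but it never has weight $2$ or $4$ [3]. For a constant $x$, the only weights are the numbers $\binom hm$.

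This suggests a question that comes before any counting. *Which integers are weights, and how long must a supersequence be in order to have a prescribed weight?*

If $x$ has a run of length one, stretching that run gives weight $k$ with $m+k-1$ letters. However, $O(k^{1/m})$ letters are enough to exceed $k$. If $x$ has no such run, it is not even clear that the weights meet every residue class.

### A. Results and Contributions

Throughout, $x$ is a fixed non-constant binary string of length $m$, and constants may depend on $x$. Let $W_n$ be the largest weight of a string of length $n$.

Our main result, Theorem IV.5, gives a constant $C$ such that every integer $k$ with $C\le k\le W_n$ is the weight of a string of length at most $n+C\log n$. In particular, only finitely many positive integers are never weights. For a possibly larger $C$, it follows that
$$N_n(k)>0\qquad\text{whenever}\qquad C\le k\le W_n-Cn^{m-1}\log n .$$
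Since $W_n$ has order $n^m$, this is almost the whole range.

We then count the supersequences whose weight is near the mean $\mu$. With $\sigma=\Theta(n^{m-1/2})$ the standard deviation, Theorem V.2 shows that for every $\varepsilon>0$, uniformly in $k$,
$$2^{-n}N_n(k)=\frac{\mathfrak S(k)}{\sigma\sqrt{2\pi}}\,e^{-(k-\mu)^2/2\sigma^2}+O(n^{-m+\varepsilon}).$$
The factor $\mathfrak S$ is periodic, strictly positive and independent of $n$. For $x=101$ it is $3/2$ on even integers and $1/2$ on odd ones.

Both theorems rest on two algebraic facts. The number of embeddings of $x$ can be changed without changing that of any proper substring of $x$, and the weights meet every residue class to every modulus.

### B. Structure

Section II reviews earlier work and Section III fixes the notation. Section IV constructs supersequences of prescribed weight, and Section V counts them. Section VI lists open problems. The Fourier estimates for Section V are in the appendices.

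## II. Related Work

The closest work is that of Menon and Singh [3]. They compute $N_n(k)$ for $k\le4$, and for strings with at most three runs they study whether the set of weights has a gap. For $x=10$, and for $x=101$ with $n\ne6$, they show that every integer up to $W_n$ occurs, in the second case by Lagrange's four-square theorem. Bruda [4] proves that for fixed $k\ge1$ and non-constant $x$, the number $N_n(k)$ is eventually a polynomial in $n$. Our main theorem shows that this polynomial is zero for only finitely many $k$. The weights for few deletions are studied further in [5] and [6], and limiting densities of binary patterns in [7]. We have not found our question posed for general $x$.

Flajolet, Szpankowski and Vallée [8] proved a central limit theorem for the weight of a random string, which Janson and Szpankowski [9] extended to growing patterns. These theorems do not see individual values. For $x=10$ the weight is an inversion number, and local limit theorems go back to Takács [10]. The weight is also one coordinate of a random walk on a nilpotent group. The general local limit theorems of Hough [11] and of Bénard and Breuillard [12] describe the whole group element, under non-lattice hypotheses that fail here.

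Several of our tools are borrowed. The matrices below are the extended Parikh matrices of Şerbănuţă [13]. We use the theorem of Duchamp and Thibon [14] on the support of the free Lie algebra, of which Michos [15] gives another proof. Bounding a characteristic function by exchanging blocks of a random word follows Diaconis and Hough [16]. Treating the nonlinear terms by Taylor expansion and hypercontractivity follows Berkowitz [17].

## III. Framework

*a) Notation.* Let $\Sigma=\{0,1\}$, and let $\bar a$ be the complement of the letter $a$. Substrings are contiguous. An *even palindrome* is a palindrome of even length. We put
$$d=\begin{cases}m-1&\text{if $x$ is an even palindrome (so that $m\ge4$),}\\ m&\text{otherwise.}\end{cases}$$

*b) Elementary bounds.* Prepending $\bar x_1$ does not change the weight, so a weight that occurs at one length occurs at all greater lengths. Among strings of length at most $n$, inserting, deleting or changing a letter alters the weight by at most $n^{m-1}$. Swapping two adjacent letters alters it by at most $n^{m-2}$, since only embeddings that use both letters are affected. The mean weight is $\mu=2^{-m}\binom nm$, so $W_n=\Theta(n^m)$.

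*c) Embedding matrices.* Matrices are indexed by $0,\dots,m$, and $E_{rs}$ is a matrix unit. Define
$$A_a=\sum_{i:\,x_i=a}E_{i-1,i},\qquad S=A_0+A_1,\qquad g_a=I+A_a,\qquad M(y)=g_{y_1}\cdots g_{y_n}.$$
Expanding the product shows that, for $r\le s$, the entry $M(y)_{rs}$ counts the embeddings of $x_{r+1}\cdots x_s$ in $y$. In particular the *corner* $M(y)_{0m}$ is $\omega_x(y)$. Let $G$ be the group generated by $g_0$ and $g_1$.

*Diagonal $j$* consists of the entries $(r,r+j)$. A matrix has *depth $j$* if it vanishes on all diagonals of index less than $j$. Depths add under multiplication.

*d) Brackets.* For $\alpha\in\Sigma^j$, let
$$L_\alpha=[\cdots[[\alpha_1,\alpha_2],\alpha_3],\dots,\alpha_j],\qquad [P,Q]=PQ-QP.$$
This is an integer combination of strings, and we write $\langle L_\alpha,w\rangle$ for the coefficient of $w$. These brackets span the free Lie algebra. Substituting $A_0,A_1$ for the letters gives a matrix $A_\alpha$, which is supported on diagonal $j$ and has entries $\langle L_\alpha,x_{r+1}\cdots x_{r+j}\rangle$.

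**Theorem III.1** (Duchamp and Thibon [14]). *A string $w$ of length at least two satisfies $\langle L_\alpha,w\rangle=0$ for all $\alpha$ if and only if it is constant or an even palindrome.*

*e) Commutators and dilations.* Write $(g,h)=g^{-1}h^{-1}gh$, and nest longer commutators to the left. For a pair $t=(t_0,t_1)$ of positive integers, let $y[t]$ be obtained from $y$ by multiplying the length of each run of $a$'s by $t_a$. Put
$$g_\alpha(t)=\big(g_{\alpha_1}^{t_{\alpha_1}},\dots,g_{\alpha_j}^{t_{\alpha_j}}\big),\qquad g_\alpha=g_\alpha(1,1),\qquad t^\alpha=t_{\alpha_1}\cdots t_{\alpha_j}.$$
By induction on $j$, the matrix $g_\alpha(t)-I-t^\alpha A_\alpha$ has depth $j+1$.

## IV. Constructing Supersequences of Prescribed Weight

We start from a string of roughly the right weight and correct it by local replacements, whose effects range from order $n^{m-1}$ down to a constant $c$. The residue modulo $c$ is fixed separately.

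### A. Changing the Corner Alone

**Lemma IV.1.** *There are $\zeta\in\Sigma^d$ with $\zeta_1\neq\zeta_2$ and an integer $c\ge1$ such that $g_\zeta(t)=I+c\,t^\zeta E_{0m}$ for all $t$.*

*Proof.* Put $\hat A_a=\log g_a=A_a-\frac12A_a^2+\cdots$, and let $|\alpha|=d$. By the Baker–Campbell–Hausdorff formula, $\log g_\alpha(t)$ equals $t^\alpha L_\alpha(\hat A)$ plus a combination of longer brackets in $\hat A_0,\hat A_1$. Brackets of length greater than $m$ vanish. A bracket $L$ of length $m$ evaluates to $\langle L,x\rangle E_{0m}$, which is zero when $d=m-1$. Since $2d>m$, we obtain
$$g_\alpha(t)=I+t^\alpha L_\alpha(\hat A).\tag{1}$$
It suffices to make $L_\alpha(\hat A)$ a nonzero multiple of $E_{0m}$. The multiple is then an integer, $\alpha_1\ne\alpha_2$, and exchanging these two letters changes the sign. If $d=m$, Theorem III.1 provides such an $\alpha$.

Now let $x$ be an even palindrome. Let $x'$ and $x''$ be its prefix and suffix of length $m-1$. Let $\partial x$ be the formal sum, over all $i$ with $x_i=x_{i+1}$, of the string $x$ with its $i$-th letter deleted. Expanding the logarithms gives
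$$L_\alpha(\hat A)=\langle L_\alpha,x'\rangle E_{0,m-1}+\langle L_\alpha,x''\rangle E_{1m}-\tfrac12\langle L_\alpha,\partial x\rangle E_{0m}.$$
We show by induction on the length that every non-constant even palindrome admits an $\alpha$ with
$$\langle L_\alpha,x'\rangle=\langle L_\alpha,x''\rangle=0\ne\langle L_\alpha,\partial x\rangle.\tag{2}$$
Write $x=a^rwa^r$, where $w$ is an even palindrome that begins and ends with $\bar a$. Then
$$\partial x=(r-1)(x'+x'')+a^r(\partial w)a^r,$$
and every string in $\partial w$ begins and ends with $\bar a$.

If $w=\bar a^{\,l}$, the last term is $(l-1)\,a^r\bar a^{\,l-1}a^r$. This string is non-constant and has odd length, so it occurs in some $L_\alpha$. All strings in that bracket have $2r$ letters $a$, so $x'$ and $x''$ do not occur. Thus (2) holds.

If $w$ is non-constant, take $\alpha'$ satisfying (2) for $w$, and put $\alpha=\alpha'a^{2r}$. Then
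$$L_\alpha=\sum_{i=0}^{2r}(-1)^i\binom{2r}{i}a^iL_{\alpha'}a^{2r-i}.$$
The strings $x'$ and $x''$ each have only $2r-1$ leading and trailing letters $a$ in total, so they do not occur. Only $i=r$ contributes to $a^r(\partial w)a^r$, and it gives $(-1)^r\binom{2r}r\langle L_{\alpha'},\partial w\rangle\ne0$. ∎

We fix $\zeta$ and $c$ from now on. Let $\bar G$ be the reduction of $G$ modulo $c$, and let $\nu=|\bar G|$. As $\bar G$ is finite, each of its elements is the reduction of $M(w)$ for some string $w$ of length less than $\nu$.

### B. Residues of Weights

**Lemma IV.2.** *For every $q\ge1$, the corners of the elements of $G$ take all values modulo $q$.*

*Proof.* If $x$ has a run of length one, stretching that run to length $k$ gives a string of weight $k$. So assume that it has none.

Fix a prime $p$, and choose a longest $\alpha$ such that $Z=A_\alpha$ is nonzero modulo $p$. Its length $j$ is at least $2$, because $[A_0,A_1]$ has an entry $\pm1$. Put $z_r=Z_{r,r+j}$. By maximality, $Z$ commutes with $A_0$ and $A_1$ modulo $p$. This means that
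$$z_{r-1}\mathbf 1[x_{r+j}=b]\equiv \mathbf 1[x_r=b]\,z_r\qquad(1\le r\le m-j,\ b\in\Sigma).$$
Summing over $b$ shows that all the $z_r$ are congruent, and hence all nonzero modulo $p$. Therefore
$$x_r=x_{r+j}\qquad(1\le r\le m-j).\tag{3}$$
Write $Z=[X,A_a]$, so that
$$z_r=X_{r,r+j-1}\mathbf 1[x_{r+j}=a]-\mathbf 1[x_{r+1}=a]X_{r+1,r+j}.$$
By (3), one of $x_r,x_{r+1}$ equals $a$ whenever $1\le r\le m-j$. If $j\le m/2$, these indices cover a full period. Then $\bar a\bar a$ is not a substring of $x$, contrary to our assumption. Hence $j>m/2$.

It follows that $g_\alpha=I+D$ with $D^2=0$ and $D\not\equiv0\pmod p$. The first rows of the matrices $M(x_1\cdots x_i)$, $0\le i\le m$, form a triangular basis of $\mathbb Z^{m+1}$. So do the last columns of the matrices $M(x_{i+1}\cdots x_m)$. Thus $p\nmid(gDg')_{0m}$ for some $g,g'\in G$. As $i$ varies,
$$(g\,g_\alpha^i\,g')_{0m}=(gg')_{0m}+i\,(gDg')_{0m}$$
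takes all values modulo every power of $p$.

Finally, $G$ modulo $q$ embeds in the product of its reductions modulo the prime-power factors of $q$, and it maps onto each of them. They are $p$-groups for distinct primes $p$, so it is the whole product. ∎

### C. Switches

We next turn commutators into pairs of actual strings, which we call *switches*.

**Lemma IV.3.** *For each $2\le j\le m$ there are strings $u_j,v_j$ with the same number of each letter, a nonzero integer matrix $\Lambda_j$ supported on diagonal $j$, and a monomial $f_j(t)$ of degree at most $m$ that is divisible by $t_0t_1$, with the following properties.*

1. *The matrix $\Delta_j(t)=M(u_j[t])-M(v_j[t])$ is zero modulo $c$ and has depth $j$.*
2. *Its diagonal $j$ is $f_j(t)\Lambda_j$, and its entries on diagonal $j+i$ are $O\big(f_j(t)(t_0+t_1)^i\big)$.*
3. *$\Lambda_m=cE_{0m}$, and $[S,\Lambda_j]\ne0$ for $j<d$.*

*Proof.* Let $\Gamma$ be the free nilpotent group of class $m$ on the two letters. It is classical that each element of $\Gamma$ has the form $uv^{-1}$ with $u,v$ strings. Indeed, $\Gamma$ has polynomial growth, so for any strings $P,Q$ and large $h$, two of the $2^h$ products of $h$ factors from $\{P,Q\}$ are equal in $\Gamma$. Cancelling common initial factors gives $Pw=Qw'$, that is, $Q^{-1}P=w'w^{-1}$. The elements $uv^{-1}$ therefore form a subgroup, which contains the generators.

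For $j=m$, write the commutator of the letters of $\zeta$ as $u_mv_m^{-1}$. Applying the homomorphism $a\mapsto g_a^{t_a}$ and Lemma IV.1 gives $\Delta_m(t)=c\,t^\zeta E_{0m}$.

For $j<m$, apply Theorem III.1 to $x_1\cdots x_d$ to find $\alpha^*\in\Sigma^d$ with $A_{\alpha^*}\neq0$. Let $\alpha$ be its prefix of length $j$. Then $A_\alpha\ne0$, so $\alpha$ contains both letters. Write the $\nu$-th power of the commutator of the letters of $\alpha$ as $u_jv_j^{-1}$. Then
$$\Delta_j(t)=(g_\alpha(t)^\nu-I)\,M(v_j[t]).$$
This gives property 1 and the leading diagonal, with $f_j(t)=t^\alpha$ and $\Lambda_j=\nu A_\alpha$.

For the remaining diagonals, give the $j$ arguments of the commutator separate exponents. The entries of its $\nu$-th power on diagonal $j+i$ are polynomials of degree at most $j+i$ in these exponents. They vanish when any exponent is zero, so they are divisible by the product of the exponents. This gives the stated bound for $g_\alpha(t)^\nu-I$, and multiplication by $M(v_j[t])$ preserves it.

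For $j<d$ we have $[A_\alpha,S]=A_{\alpha0}+A_{\alpha1}$. One summand is nonzero. The two have disjoint supports, because they involve substrings of different Hamming weights. This proves property 3. Finally, $\Delta_j(1,1)$ vanishes on diagonal $1$, so $u_j$ and $v_j$ have the same letter counts. ∎

**Remark IV.1.** The strings $u_m$ and $v_m$ contain every proper substring of $x$ equally often as a subsequence, but they have different weights. No such pair exists for a constant string of length at least two.

### D. Placing a Switch

The effect of a switch depends on its position, and terms of opposite signs may cancel. The next lemma shows that they cannot cancel everywhere.

**Lemma IV.4.** *Let $\Lambda\ne0$ be an integer matrix supported on diagonal $j\ge1$, and let $\eta>0$. There is $\kappa>0$ such that every $y\in\Sigma^n$ with $\omega_x(y)\ge\eta n^m$ has a factorization $y=PQ$ with*
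$$\big|(M(P)\Lambda M(Q))_{0m}\big|\ge\kappa n^{m-j}.$$

*Proof.* Put
$$p_r(i)=n^{-r}M(y_1\cdots y_i)_{0r},\qquad q_r(i)=n^{r-m}M(y_{i+1}\cdots y_n)_{rm}.$$
Then $1=p_0\ge p_1\ge\cdots$ and $q_0\le q_1\le\dots\le q_m=1$. Splitting by the position of the last letter gives $p_{r+1}(i)\le\frac1n\sum_{i'<i}p_r(i')$.

Let $r$ be least with $\Lambda_{r,r+j}\ne0$, and let $B$ be the sum of the absolute values of the entries of $\Lambda$. If no factorization works, then for all $i$,
$$p_r(i)q_r(i)\le p_r(i)q_{r+j}(i)\le\kappa+Bp_{r+1}(i).$$
The function $q_r$ is non-increasing, with $q_r(0)\ge\eta$ and $q_r(n)=0$. Let $T$ be the last index with $q_r(T)\ge\eta/2$. For $i\le T$,
$$p_r(i)\le\frac{2\kappa}\eta+\frac{2B}{\eta n}\sum_{i'<i}p_r(i').$$
By induction, $p_r(T)\le(2\kappa/\eta)e^{2B/\eta}$.

Every embedding has its first $r$ letters in $y_1\cdots y_T$ or its last $m-r$ letters in $y_{T+2}\cdots y_n$. Thus
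$$\eta\le p_r(T)+q_r(T+1)<p_r(T)+\eta/2.$$
This is a contradiction for $\kappa=\eta^2e^{-2B/\eta}/4$. ∎

### E. Reaching Every Large Weight

**Theorem IV.5.** *For every non-constant binary string $x$ there is a constant $C$ such that, whenever $k$ is an integer with $C\le k\le W_n$, some string of length at most $n+C\log n$ has weight exactly $k$.*

*Proof.* We may take $n$ least with $W_n\ge k$. Then $n$ is large when $k$ is, and $k>W_{n-1}=\Omega(n^m)$. Start from a string $y\in\Sigma^n$ of weight $W_n$, so that $0\le\omega_x(y)-k\le n^{m-1}$.

*Step 1: choosing positions.* Put
$$F_j(P,Q)=n^{j-m}(M(P)\Lambda_jM(Q))_{0m}.$$
For strings of length at most $2n$, inserting or deleting a letter of $P$ or $Q$ changes $F_j$ by $O(1/n)$. By Lemma IV.4, there is therefore a constant $\kappa>0$ such that $|F_j|\ge\kappa$ at $\Omega(n)$ consecutive cuts of $y$.

For each $2\le j\le m$, choose such a cut $y=P_jQ_j$, keeping the cuts at distance $\Omega(n)$ from each other and from the end of $y$. Exchanging $u_j$ and $v_j$ if necessary, we have $F_j(P_j,Q_j)\ge\kappa$. No exchange is needed for $j=m$, since $F_m=c$.

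*Step 2: installing switches.* Let $\ell=\lceil\log_2n\rceil$ and $\lambda=\max_j|v_j|$. Let $K$ be a constant that will be fixed in Step 4. For each $j$, take the shortest prefix of $Q_j$ whose letter counts $s_0,s_1$ satisfy
$$T_0T_1\ge n,\qquad\text{where}\quad T_a=\ell+\frac{s_a}{2K\lambda}.$$
Since $T_0T_1\ge\ell(s_0+s_1)/(2K\lambda)$, this window exists and has length $O(n/\log n)$. The windows are therefore disjoint. By minimality $T_0T_1\le2n$, so $T_a\le2n/\ell$.

For $0\le i\le\ell$, put
$$t(j,i)=\big(\lceil T_0/2^i\rceil,\lceil T_1/2^i\rceil\big).$$
In particular $t(j,\ell)=(1,1)$. Define the $j$-th *register* to be the concatenation of $K$ copies of $v_j[t(j,i)]$ for each $i$. The number of letters $a$ in it is at most
$$K\lambda(2T_a+\ell+1)=s_a+O(\log n).$$
Insert the missing $O(\log n)$ letters into the window, and rearrange the window so that it begins with the register. The number of adjacent swaps needed is at most the product of the two letter counts, which is $O(T_0T_1)=O(n)$. After this has been done for every $j$, the weight is $k+O(n^{m-1}\log n)$.

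*Step 3: coarse correction.* Put $D=(2n)^{m-1}$. The registers have $o(n)$ letters, so they meet only $o(n^m)$ embeddings. As long as the weight is $\Omega(n^m)$, some letter outside them therefore lies in $\Omega(n^{m-1})$ embeddings. Deleting that letter lowers the weight, and doubling it raises the weight, by an amount between $\Omega(n^{m-1})$ and $D$.

Thus $O(\log n)$ such operations bring the weight into $[k-(\nu+1)D,\ k-\nu D]$. By Lemma IV.2, appending fewer than $\nu$ letters then makes it congruent to $k$ modulo $c$. The length is now $n+O(\log n)$ and will not change again. The *deficit*, meaning $k$ minus the weight, is a multiple of $c$ in $[0,(\nu+1)D]$.

*Step 4: fine correction.* We now replace some of the copies of $v_j[t]$ by $u_j[t]$. Whatever replacements have already been made, the parts before and after such a copy differ from $P_j$ and $Q_j$ by $o(n)$ insertions and deletions. Also $t_0+t_1=o(n)$. By Lemma IV.3, a replacement with $t=t(j,i)$ raises the weight by a multiple of $c$ equal to
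$$\delta_{j,i}\big(F_j(P_j,Q_j)+o(1)\big),\qquad \delta_{j,i}=f_j(t(j,i))\,n^{m-j}.$$
For large $n$, this lies in $[\delta_{j,i}/K_0,\ K_0\delta_{j,i}]$ for an integer $K_0\ge(\nu+1)2^{m-1}$ that does not depend on $K$. Take $K=2^mK_0^2+1$.

The scales satisfy
$$\delta_{j,0}\ge n^{m-j+1},\qquad\delta_{j,i+1}\ge2^{-m}\delta_{j,i},\qquad\delta_{j,\ell}=n^{m-j}.$$
Process the pairs $(j,i)$ in lexicographic order. At each pair, make replacements one at a time, stopping if the next one would make the deficit negative.

We claim that the deficit on reaching $(j,i)$ is at most $2^mK_0\delta_{j,i}$. This holds at $(2,0)$ by Step 3. If it holds at $(j,i)$, then making all $K$ replacements would overshoot. So one is refused, and the deficit is then less than $K_0\delta_{j,i}$. The relations between the scales give the claim at the next pair.

At the last pair $(m,\ell)$, the refused replacement would add exactly $c$. The deficit is therefore a multiple of $c$ in $[0,c)$, so it is zero. ∎

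**Corollary IV.5.1.** *Let $x$ be non-constant. All but finitely many positive integers are weights. There is a constant $C'$ such that $N_n(k)>0$ whenever $C'\le k\le W_n-C'n^{m-1}\log n$. In particular, the number of distinct weights at length $n$ is $W_n\,(1+O(\log n/n))$.*

*Proof.* The first statement holds because $W_n\to\infty$. For large $n$, put $n'=n-\lceil C\log n\rceil$. Then $W_{n'}\ge W_n-\lceil C\log n\rceil n^{m-1}$. Apply the theorem at $n'$, and pad to length $n$ by prepending copies of $\bar x_1$. Enlarging $C'$ takes care of small $n$. ∎

**Remark IV.2.** Exceptions do occur at both ends of the range. Weight $2$ is missing whenever $x$ has no run of length one. Weight $W_n-1$ is missing at length $n\ge m+3$ whenever $x$ is non-alternating and has at most three runs [3, Proposition 3.4 and Theorem 4.8].

## V. Counting Supersequences of Prescribed Weight

Let $Y$ be uniform on $\Sigma^n$, and let $\omega=\omega_x(Y)$, with mean $\mu$ and variance $\sigma^2$. Put $e(\theta)=e^{2\pi i\theta}$ and $\varphi(\theta)=\mathbb E\,e(\theta\omega)$. Define
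$$\mathfrak S(k)=\frac c\nu\,\big|\{g\in\bar G:\ g_{0m}\equiv k\pmod c\}\big|.$$
This function has period $c$ and mean $1$, and it is strictly positive by Lemma IV.2. We call a quantity *negligible* if it is $O(n^{-B})$ for every $B$.

**Lemma V.1.** *Fix $0<\varepsilon\le1/20$. Then $\varphi(r/c+\beta)$ is negligible, uniformly for $r\in\mathbb Z$ and $n^{1/2-m+2\varepsilon}\le|\beta|\le1/(2c)$.*

The proof is in the appendices.

**Theorem V.2.** *Let $x$ be a fixed non-constant binary string. Then $\sigma=\Theta(n^{m-1/2})$, and for every $\varepsilon>0$, uniformly in $k\in\mathbb Z$,*
$$2^{-n}N_n(k)=\frac{\mathfrak S(k)}{\sigma\sqrt{2\pi}}\,e^{-(k-\mu)^2/2\sigma^2}+O(n^{-m+\varepsilon}).$$

*Proof.* Expand $\omega=\sum_Ja_J\prod_{i\in J}\chi_i$ in the signs $\chi_i=(-1)^{Y_i}$. Only sets with $|J|\le m$ occur, and $|a_J|\le n^{m-|J|}$. The terms with $|J|\ge2$ thus have total variance $O(n^{2m-2})$. The linear coefficients are
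$$a_i=2^{-m}\sum_{r=1}^m(-1)^{x_r}\binom{i-1}{r-1}\binom{n-i}{m-r}=n^{m-1}\big(p(i/n)+O(1/n)\big).$$
Here $p$ is a nonzero polynomial, because the polynomials $\tau^{r-1}(1-\tau)^{m-r}$ are linearly independent. This gives the order of $\sigma$, which is also in [8].

We next find the distribution of $\omega$ modulo $c$. The strings of length divisible by $\nu$ map onto a subgroup $\bar G_0$ of $\bar G$. The images of the strings of length $\nu$ generate $\bar G_0$ and include the identity. So the image of a uniform string of length $h$, with $\nu\mid h$, is within total variation $e^{-\Omega(h)}$ of uniform on $\bar G_0$.

Put $g=g_{\bar x_1}$. Every string of length $i$ maps into $g^i\bar G_0$, since $g^{-i}=g^{(\nu-1)i}$ in $\bar G$. These cosets therefore cover $\bar G$. Left multiplication by $g$ preserves first rows, so the corner has the same distribution on each coset, namely $\mathfrak S/c$. Choose $h=\log^2n+O(1)$ divisible by $\nu$. Given the first $n-h$ letters of $Y$, the residue of $\omega$ has distribution $\mathfrak S/c$ up to a negligible error.

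Now assume $\varepsilon\le1/20$ and $|\beta|\le n^{1/2-m+2\varepsilon}$. Put $X=\sum_{i\le n-h}a_i\chi_i$. Then
$$\mathbb E|\beta(\omega-\mu-X)|=O(|\beta|n^{m-1}\log n)=O(n^{-1/2+3\varepsilon}),$$
and
$$\mathbb E\,e(\beta X)=\prod_{i\le n-h}\cos(2\pi\beta a_i)=\exp\big(-2\pi^2\beta^2\sigma^2+O(n^{-1+8\varepsilon})\big).$$
Since $X$ depends only on the first $n-h$ letters, it follows that
$$\varphi(r/c+\beta)=\psi(r)\,e(\beta\mu)\,e^{-2\pi^2\beta^2\sigma^2}+O(n^{-1/2+3\varepsilon}),$$
where $\psi(r)=c^{-1}\sum_{l\bmod c}\mathfrak S(l)e(rl/c)$.

Insert this estimate and Lemma V.1 into $2^{-n}N_n(k)=\int_0^1\varphi(\theta)e(-k\theta)\,d\theta$. The Gaussian tails are negligible, and $\sum_{r\bmod c}\psi(r)e(-rk/c)=\mathfrak S(k)$. We obtain the stated main term with error $O(n^{-m+5\varepsilon})$. As $\varepsilon$ is arbitrary, the theorem follows. ∎

**Example V.1.** Suppose that no nonempty proper prefix of $x$ is also a suffix, as for $x=0011$. The derivation of (3) did not use the assumption on runs, and here (3) forces $j=m$ for every prime $p$. So $G$ contains matrices $I+c'E_{0m}$ with $p\nmid c'$ for every $p$, and hence contains $I+E_{0m}$. Therefore $\mathfrak S\equiv1$.

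**Example V.2.** For $x=101$ we may take $c=2$, since $\langle L_{011},101\rangle=-2$. Modulo $2$, both generators are involutions. Every element of $\bar G$ is thus $(g_1g_0)^t$ or $g_0(g_1g_0)^t$, and both have corner $\omega_x((10)^t)=\binom{t+1}3$. This is odd exactly when $t\equiv2\pmod4$. Hence $\mathfrak S$ is $3/2$ on even integers and $1/2$ on odd ones. Near the mean, each even weight has asymptotically three times as many supersequences as an adjacent odd weight.

## VI. Concluding Remarks

The entropy results of [1] single out the constant strings, and the set of weights does so as well. For a constant string of length at least two this set has density zero, whereas for every other binary string of length at least two it is cofinite.

We do not know whether the term $C\log n$ in Theorem IV.5 can be replaced by a constant. By Remark IV.2 it cannot be removed. We have also not estimated the largest missing weight as a function of $m$, and nothing here is uniform in $x$. Finally, the same questions can be asked inside one Hamming cluster, where congruence obstructions do exist. For $x=101$ and a string with $h$ ones, a zero that follows $i$ ones contributes $i(h-i)$ embeddings, so all weights are even when $h$ is odd.

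## Appendix A. Proof of Lemma V.1: Estimates from Switches

Put $\theta=r/c+\beta$. We use the switches with $t=(1,1)$, and we add one for $j=1$, namely $u_1=0^\nu$ and $v_1=1^\nu$. Its difference matrix is zero modulo $c$, its leading diagonal is $\Lambda_1=\nu(A_0-A_1)$, and $[S,\Lambda_1]\neq0$.

*a) The range $|\beta|\ge n^{-1/4}$.* Cut $Y$ into blocks of length $\lambda=|u_m|$. Replacing $v_m$ by $u_m$ in any block adds exactly $c$ to the weight. Condition on which blocks lie in $\{u_m,v_m\}$ and on all letters outside those blocks. This gives
$$|\varphi(\theta)|\le\Big(1-2^{1-\lambda}\big(1-|\cos\pi c\beta|\big)\Big)^{\lfloor n/\lambda\rfloor}=e^{-\Omega(\sqrt n)}.$$

*b) The range $n^{1/2-m+2\varepsilon}\le|\beta|\le n^{d-m-1/4}$.* Take the least $j\ge1$ for which $b=|\beta|n^{m-j-1}$ is at most $n^{-1/4}$. Then $j<d$ and $b\ge n^{-3/2+2\varepsilon}$. With $w=b^{-2/3}n^\varepsilon$, we have
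$$n^{1/6}\le w=o(n),\qquad bw\le n^{-1/30},\qquad b^2w^3=n^{3\varepsilon}.\tag{4}$$
Write $u,v,\Delta,\Lambda$ for the data of switch $j$. Since $[S,\Lambda]\ne0$, the polynomial
$$\rho(\tau)=\tfrac12\big(e^{\tau S/2}[S,\Lambda]e^{(1-\tau)S/2}\big)_{0m}$$
is a nontrivial combination of the independent polynomials $\tau^l(1-\tau)^{m-j-1-l}$. Fix $\tau\in(0,1)$ with $\rho(\tau)\ne0$.

Take $\lfloor w/|u|\rfloor$ consecutive blocks of length $|u|$, starting at position $\lfloor\tau n\rfloor$. Call a block *open* if it equals $u$ or $v$. Let $\mathcal F$ record which blocks are open, together with all letters outside the open blocks. It determines $\omega$ modulo $c$.

Given $\mathcal F$, open block $i$ has matrix $\frac12(M(u)+M(v)+\xi_i\Delta)$, where the $\xi_i$ are independent uniform signs. Since $\Delta$ has depth $j$, expanding the product gives
$$\omega=a_\emptyset+\sum_ia_i\xi_i+R,\qquad R=\sum_{2\le|J|\le m}a_J\prod_{i\in J}\xi_i,\qquad a_J=O(n^{m-j|J|}).$$
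Here $a_i=\frac12\mathbb E[D_i\mid\mathcal F]$, where $D_i$ is the corner of the product $M(Y)$ with the factor of block $i$ replaced by $\Delta$.

Call $Y$ *regular* if, for every substring $P$ of length $h\ge n^{1/7}$ and every $l\ge1$, the entries on diagonal $l$ of $M(P)$ are within $h^{l-1/3}$ of their mean $2^{-l}\binom hl$. Changing a letter alters such an entry by at most $h^{l-1}$. By McDiarmid's bounded differences inequality, each condition fails with probability at most $2e^{-2h^{1/3}}$. So irregularity has negligible probability.

Let $i$ and $i'$ be open blocks in the first and last thirds of our blocks. Write $Y=PBVB'Q$, where $B$ and $B'$ are these two blocks, and let $h=|BV|=\Theta(w)$. Then
$$D_{i'}-D_i=\Big(M(P)\big(M(BV)\Delta-\Delta M(VB')\big)M(Q)\Big)_{0m}.$$
The middle matrix has depth $j+1$, and its diagonal $j+l$ is $O(h^l)$. If $Y$ is regular, its diagonal $j+1$ is $\frac h2[S,\Lambda]+o(h)$. Since $h=o(n)$, regularity of $Y$ then gives
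$$D_{i'}-D_i=h\,n^{m-j-1}(\rho(\tau)+o(1)).$$

By the inequalities of Markov and Chernoff, the following hold outside a negligible set of outcomes of $\mathcal F$: the conditional probability of irregularity is at most $n^{-m}$, and each outer third contains $\Omega(w)$ open blocks. Fix such an outcome. There are $\Omega(w)$ disjoint pairs $i,i'$ with $|\beta(a_{i'}-a_i)|=\Theta(bw)=o(1)$. Using $\sin^2s+\sin^2s'\ge\frac12\sin^2(s-s')$ and (4), we get
$$\sum_i\sin^2(2\pi\beta a_i)=\Omega(n^{3\varepsilon}).\tag{5}$$

The bounds on $a_J$ give
$$\mathbb E[(\beta R)^2\mid\mathcal F]=O(\beta^2w^2n^{2m-4j})=O((bw)^2).$$
A polynomial of degree at most $m$ in independent uniform signs satisfies $\|R\|_p\le(p-1)^{m/2}\|R\|_2$ for $p\ge2$ [18, Theorem 9.21]. For a fixed integer $p\ge2$, we may therefore replace $e(\beta R)$ by its Taylor polynomial of degree $p-1$, with mean error $O(n^{-p/30})$.

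The result is a combination of monomials $\prod_{i\in J}\xi_i$ with $|J|\le pm$, whose coefficients have absolute sum $n^{O(1)}$. By (5), each monomial satisfies
$$\Big|\mathbb E\Big[\prod_{i\in J}\xi_i\cdot e\Big(\beta\sum_ia_i\xi_i\Big)\,\Big|\,\mathcal F\Big]\Big|\le\prod_{i\notin J}|\cos(2\pi\beta a_i)|=e^{-\Omega(n^{3\varepsilon})}.$$
Hence $\varphi(\theta)=O(n^{-p/30})$ for every $p$.

If $d=m$, the two ranges cover all the required frequencies.

## Appendix B. Proof of Lemma V.1: Even Palindromes

It remains to treat $d=m-1\ge3$ and $n^{-5/4}\le|\beta|\le n^{-1/4}$. By Theorem III.1, $g_\alpha=I$ whenever $|\alpha|>d$. So $G$ is nilpotent of class at most $d$, and the $d$-fold commutator is central and multiplicative in each argument.

Put $z=g_\zeta=I+cE_{0m}$. Consider the Hilbert space of functions $f:G\to\mathbb C$ with $f(gz)=e(-c\theta)f(g)$, normed by $\|f\|^2=\sum_{G/\langle z\rangle}|f|^2$. The group acts unitarily by $U_hf(g)=f(h^{-1}g)$, and $U_z$ is multiplication by $e(c\beta)$. Put $T=\frac12(U_{g_0}+U_{g_1})$.

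Let $f_n(g)=e(-\theta g_{0m})$ on $M(\Sigma^n)\langle z\rangle$, and let $f_n$ vanish elsewhere. Then $\varphi(\theta)=\langle T^nf_0,f_n\rangle$. Since $M(\Sigma^n)$ has polynomially many elements,
$$|\varphi(\theta)|\le n^{O(1)}\|T^n\|.\tag{6}$$

Let $t=\lceil|c\beta|^{-1/3}\rceil$ and $n_0=4t^2+m=O(n^{5/6})$. We have $t|c\beta|=o(1)$ and $t^3|c\beta|\ge1$, so there is a positive integer $\ell\le t^2$ with $\ell t|c\beta|\in[\frac14,\frac12]$. We will show that $\|T^{n_0}\|\le1-\Omega(1)$. By (6), this gives $\varphi(\theta)=O(e^{-\Omega(n^{1/6})})$.

Take a unit vector $f$, and write $\|T^{n_0}f\|^2=1-\delta$. Define $|g|=\|U_gf-f\|$, which is subadditive and invariant under inversion. For a uniform string $V$ of length $h\le n_0$,
$$\mathbb E\|U_{M(V)}f-T^hf\|^2=1-\|T^hf\|^2\le\delta.$$
Put $\gamma=g_{\zeta_2}^{-1}g_{\zeta_1}$. For a uniform string $P$ of any fixed length less than $n_0$, it follows that
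$$\mathbb E\,|M(P)^{-1}\gamma M(P)|=\mathbb E\|U_{M(0P)}f-U_{M(1P)}f\|\le2\sqrt\delta.$$

The commutator $H=(\gamma,M(P_2),\dots,M(P_d))$ is a product of $2^{d-1}$ elements $M(P)^{-1}\gamma^{\pm1}M(P)$, where each $P$ is the concatenation of a fixed subfamily of the $P_i$. Hence
$$\mathbb E|H|=O(\sqrt\delta)\tag{7}$$
when the $P_i$ are independent and uniform, with fixed lengths summing to less than $n_0$. The same holds if their joint law has bounded density with respect to the uniform law.

Let $P_2$ be uniform of length $\ell$, and let $P_i$ be the single letter $\zeta_i$ for $i\ge4$. Independently, choose $s$ uniformly from $\{1,\dots,t\}$. Let $P_3$ be a uniform arrangement of $t^2+s$ letters $\zeta_3$ and $t^2-s$ letters $\bar\zeta_3$. Let $P_3'$ be a uniform arrangement of the same letters together with $t$ further letters $\zeta_3$, and let $H'$ be the commutator with $P_3'$ in place of $P_3$. By Stirling's formula, both joint laws have bounded density. So (7) applies to $H$ and to $H'$.

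By multiplicativity and (1), $(\gamma,g_a,g_{\zeta_3},\dots,g_{\zeta_d})=z$ for both letters $a$. Therefore $H'H^{-1}=z^{\ell t}$, and
$$\sqrt2\le|e(c\beta\ell t)-1|=|z^{\ell t}|\le\mathbb E|H'|+\mathbb E|H|=O(\sqrt\delta).$$
Thus $\delta=\Omega(1)$ for every unit vector $f$, as required. ∎
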